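\documentclass[reqno]{amsart}
\usepackage{amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{example}[proposition]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\fS}{\mathfrak{S}}
\newcommand{\st}{\ \mbox{s.t.}\ }
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\off}{off}
\DeclareMathOperator{\lin}{span}

\begin{document}

\title[Unavoidable flats of the nuclear norm]{Unavoidable flats in sections of the nuclear norm sphere, and limits to uniqueness in nuclear norm minimization}
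\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how large a subspace of $\R^{n\times p}$, $n\ge p\ge2$, can be while avoiding the line segments ({\em flats}) in the spheres of the nuclear norm. We show that the largest dimension of a subspace parallel to no flat is exactly $n$. For operators with a larger kernel, the uniqueness condition of Hoheisel and Paquette, imposed at all matrices of rank at most $r$, is equivalent to the null space property of order $r$, and so forces optimality by itself. We then determine, within a factor of two, the largest dimension of a subspace that contains no flat, and show that it is $np/2+O(p^2)$, which is asymptotically exact as $n/p\to\infty$. Finally, if $p$ is a power of two dividing $n$, and $k\ge2$ divides $p$, we prove that every subspace of codimension less than $np/k$ contains an isometric copy of $\ell_1^k$, while almost no subspace of codimension $np/k$ does.
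\end{abstract}

\maketitle

\section{Introduction}

\noindent
The standard convex approach to recovering a low rank matrix from linear measurements is {\em nuclear norm minimization},
\begin{equation}\label{eq:NNM}
\min_{X\in\R^{n\times p}}\|X\|_*\st\cA(X)=b,
\end{equation}
where $\cA:\R^{n\times p}\to\R^m$ is linear. We assume $n\ge p\ge2$ throughout, and refer to Recht et al.\ \cite{RFP} for background and applications.

Two distinct solutions of \eqref{eq:NNM} are joined by a {\em flat}, i.e.\ a proper line segment on which $\|\cdot\|_*$ is constant. Hoheisel and Paquette \cite{HP} characterized flats by {\em simultaneous polarization}, and computed the cone
\[
W(X)=\{D\mid \|X+tD\|_*=\|X\|_*\text{ for all small }t\ge0\}
\]
from a singular value decomposition of $X$. They concluded \cite[Corollaries 3.6 and 4.1]{HP} that a solution $X$ of \eqref{eq:NNM} is unique if and only if
\begin{equation}\label{eq:HP}
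\ker\cA\cap W(X)=\{0\}.
\end{equation}
Fadili et al.\ \cite{FNP} later gave a criterion that is easier to evaluate, using a dual certificate and a radial cone. Both criteria concern one given point. Our goal is to find out how far \eqref{eq:HP} can be made independent of the point. Can it hold at {\em every} $X$, or at least at every $X\in\ker\cA$? These are exactly the situations in which uniqueness survives arbitrary additional convex constraints, for all $b$ or for $b=0$, respectively.

For the $\ell_1$-norm the answer is trivial. All sections of its ball are polytopes, so either property forces $\dim\ker\cA\le1$. For an arbitrary norm, Ewald, Larman and Rogers \cite{ELR} showed that almost every line is parallel to no flat. The nuclear norm has almost Euclidean subspaces of proportional dimension \cite{FLM}, but this does not decide the matter, since the same is true of the $\ell_1$-norm. We are not aware of earlier bounds for either question in the nuclear norm setting.

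Our obstructions come from algebraic topology. Vector bundles have long been used to force multiple eigenvalues, or a change of rank, in spaces of matrices; see Lax \cite{Lax}, Friedland et al.\ \cite{FRS} and Sylvester \cite{Syl}. Our Lemma~\ref{lem:Cross} is an application of that method. We also count invariant decompositions of a symmetric matrix modulo two, an idea familiar from Rattray's theorem on orthogonal frames \cite{Rat} and its extensions by Blagojevi\'c and Karasev \cite{BK}.

\subsection*{Contributions}

Our first main result, Theorem~\ref{th:Parallel}, shows that \eqref{eq:HP} can hold at every $X$ only if $\dim\ker\cA\le n$. This takes at least $n(p-1)$ measurements, and the bound is attained (Example~\ref{ex:Column}). For larger kernels we identify the ranks at which \eqref{eq:HP} fails. It holds at all matrices of rank at most $r$ if and only if $\cA$ has the null space property of order $r$ \cite{OH,RXH}. Thus optimality, which is a hypothesis in \cite[Corollary 4.1]{HP}, becomes a consequence.

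Theorem~\ref{th:SC} treats the largest dimension $s(n,p)$ of a subspace that contains no flat. With $N=np-p(p+1)/2$, it states that
\[
\lceil N/2\rceil+1\le s(n,p)\le\min\{N+1,\ np/2+p^2/8+1\}.
\]
Hence $s(n,p)\sim np/2$ as $n/p\to\infty$. For square matrices a factor of two remains between the bounds.

For flats of the greatest possible length we obtain an exact threshold, which covers square matrices whose order is a power of two. More generally, if $p$ is a power of two dividing $n$, and $k\ge2$ divides $p$, then the least codimension of a subspace without an isometric copy of $\ell_1^k$ is exactly $np/k$ (Theorem~\ref{th:L1}). Example~\ref{ex:Hankel} shows that the hypothesis $p\mid n$ cannot simply be dropped.

\subsection*{Roadmap}
Section~\ref{sec:Prelim} collects tools from linear algebra and topology. Section~\ref{sec:Parallel} treats flats parallel to a subspace, and Section~\ref{sec:Inside} treats flats contained in one. Section~\ref{sec:Opt} draws the consequences for uniqueness, and Section~\ref{sec:Final} lists what remains open.

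\subsection*{Notation}
We write $\bS^p$ and $\bS^p_+$ for the symmetric and the positive semidefinite $p\times p$ matrices. The Stiefel manifold $\cV_{n,p}=\{U\in\R^{n\times p}\mid U^TU=I\}$ has dimension $N:=np-p(p+1)/2$. The singular values of $X$ are $\sigma_1(X)\ge\dots\ge\sigma_p(X)$, their sum is $\|X\|_*$, and we set $\sigma_{p+1}(X):=0$. The projective space of a vector space or vector bundle $V$ is $\bP(V)$, and $\fS_k$ is the symmetric group. {\em Almost every subspace of codimension $m$} means the kernel of Lebesgue-almost every linear map $\R^{n\times p}\to\R^m$.

\section{Preliminaries}\label{sec:Prelim}

\begin{definition}
A flat $[X,Y]$ is {\em parallel} to a subspace $K$ if $Y-X\in K$. A subspace is {\em strictly convex} if it contains no flat. Two matrices $X,Y$ are {\em disjoint} if $X^TY=0$ and $XY^T=0$.
\end{definition}

\subsection*{Simultaneous polarization}
By \cite[Theorem 3.4]{HP}, the nuclear norm is constant on $[X,Y]$ if and only if $\|X\|_*=\|Y\|_*$ and $XU^T,YU^T\in\bS^n_+$ for some $U\in\cV_{n,p}$. We use this in the following form.

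\begin{lemma}\label{lem:Polar}
For $X,Y\in\R^{n\times p}$ the following are equivalent:
\begin{itemize}
\item[(i)] $\|X+Y\|_*=\|X\|_*+\|Y\|_*$.
\item[(ii)] $X=UP$ and $Y=UQ$ for some $U\in\cV_{n,p}$ and $P,Q\in\bS^p_+$.
\end{itemize}
A subspace contains a flat if and only if it contains a linearly independent pair with these properties.
\end{lemma}

\begin{proof}
(ii)$\Rightarrow$(i): We have $\|UP\|_*=\tr P$ for all $P\in\bS^p_+$.

(i)$\Rightarrow$(ii): If $X$ or $Y$ is zero, this is the polar decomposition. Otherwise, (i) and convexity make the norm linear on the cone generated by $X$ and $Y$. It is thus constant on $[X/\|X\|_*,Y/\|Y\|_*]$, and we obtain $U\in\cV_{n,p}$ with $XU^T,YU^T\in\bS^n_+$. Put $S:=XU^T=UX^T$. Then $X=SU=U(X^TU)$ and $X^TU=U^TSU\in\bS^p_+$. The same applies to $Y$.

An independent pair satisfying (i) yields a flat after normalization. Conversely, the endpoints of a flat satisfy (i). They are independent because a line through the origin contains no flat.
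\end{proof}

\noindent
The next fact is well known; we include the short proof.

\begin{lemma}\label{lem:Disjoint}
A subspace of $(\R^{n\times p},\|\cdot\|_*)$ contains a linearly isometric copy of $\ell_1^k$ if and only if it contains $k$ nonzero, pairwise disjoint matrices.
\end{lemma}

\begin{proof}
Singular value decompositions of pairwise disjoint $Z_1,\dots,Z_k$ can be concatenated, so $\|\sum_i\alpha_iZ_i\|_*=\sum_i|\alpha_i|\|Z_i\|_*$.

Conversely, suppose $\|X\pm Y\|_*=\|X\|_*+\|Y\|_*$. Write $X=UP$ and $Y=UQ$ as in Lemma~\ref{lem:Polar}, and let $\Pi$ be the spectral projection of $P-Q$ for its positive eigenvalues. Then
\[
\|X-Y\|_*=\tr\big((2\Pi-I)(P-Q)\big)=\tr P+\tr Q-2\tr((I-\Pi)P)-2\tr(\Pi Q).
\]
The last two traces are nonnegative, so they vanish. Hence $P=P\Pi$ and $\Pi Q=0$. Therefore $PQ=0$, and $X,Y$ are disjoint.
\end{proof}

\subsection*{A dimension count}
We use the elementary properties of semialgebraic dimension, see \cite[Section 2.8]{BCR}.

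\begin{lemma}\label{lem:Generic}
Let $\cZ$ be a semialgebraic set of $k$-dimensional subspaces of $\R^{n\times p}$ with $\dim\cZ<km$. Then almost every subspace of codimension $m$ contains no member of $\cZ$.
\end{lemma}

\begin{proof}
The pairs $(E,\cA)$ with $E\in\cZ$ and $\cA|_E=0$ form a semialgebraic set of dimension $\dim\cZ+m(np-k)<mnp$. Its projection to the space of maps $\cA$ is therefore a null set.
\end{proof}

\subsection*{Tools from algebraic topology}
All bundles are real, and all cohomology has coefficients in $\mathbb F_2$. For a bundle $\xi$ of rank $r$, let $w(\xi)=1+w_1(\xi)+\dots+w_r(\xi)$ be its total Stiefel--Whitney class, and let $e(\xi):=w_r(\xi)$ be its Euler class. We need the following standard facts; see \cite{MS} for background.
\begin{itemize}
\item[(T1)] Both $w$ and $e$ are multiplicative under direct sums. For a line bundle $\lambda$ we have $e(\lambda\otimes\xi)=e(\Hom(\lambda,\xi))=\sum_{i=0}^rw_i(\xi)w_1(\lambda)^{r-i}$.
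\item[(T2)] $H^*(\bP(\R^{d+1}))=\mathbb F_2[\tau]/(\tau^{d+1})$, where $\tau=w_1(\gamma)$ and $\gamma$ is the tautological line bundle.
\item[(T3)] If $e(\xi)\ne0$, then every continuous section of $\xi$ has a zero. If the base is a closed $r$-manifold and some smooth section has an odd number of zeros, all nondegenerate, then $e(\xi)\neq0$.
\item[(T4)] Pullback from a Grassmannian of $\R^p$ to the manifold of complete flags in $\R^p$ is injective in cohomology.
\end{itemize}

For nonnegative integers $d_1+\dots+d_l=p$, let $\cF=\cF(d_1,\dots,d_l)$ be the closed manifold of ordered orthogonal decompositions $\R^p=F_1\oplus\dots\oplus F_l$ with $\dim F_i=d_i$. Write $P_i$ for the orthogonal projection onto $F_i$. Let $\eta$ be the bundle over $\cF$ with fiber $\{S\in\bS^p\mid P_iSP_i=0\text{ for all }i\}$. Its rank is $\sum_{i<j}d_id_j=\dim\cF$. Each $G\in\bS^p$ defines the section
\[
\off(G):=G-\sum_iP_iGP_i
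\]
of $\eta$. The bundle and its section are unchanged when nonzero summands of equal dimension are permuted. They therefore descend to the corresponding free quotients of $\cF$, where we keep their names.

\begin{lemma}\label{lem:Count}
If $G$ has distinct eigenvalues, then $\off(G)$ has exactly $p!/(d_1!\cdots d_l!)$ zeros on $\cF$, all nondegenerate.
\end{lemma}

\begin{proof}
The section vanishes if and only if each $F_i$ is spanned by eigenvectors of $G$, which gives the count. Near such a point $F$, parametrize $\cF$ by $\exp(A)F$, where $A$ is skew-symmetric with zero diagonal blocks. After conjugation by $\exp(-A)$, the section consists of the off-diagonal blocks of $\exp(-A)G\exp(A)$. Its derivative is $A\mapsto GA-AG$. In an eigenbasis, this multiplies each off-diagonal entry of $A$ by a nonzero difference of eigenvalues, so it is an isomorphism.
\end{proof}

\noindent
Let $\cP$ be a closed manifold, and let $\widetilde M\subset\cP^k$ be a closed submanifold on which $\fS_k$ acts freely by permuting the factors. For a bundle $\xi$ over $\cP$, the product $\xi\times\dots\times\xi$ descends to a bundle $\xi^{[k]}$ over $\widetilde M/\fS_k$. The following is a standard consequence of Steenrod's power construction.

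\begin{lemma}\label{lem:Power}
If $\xi$ and $\xi'$ have the same rank and $e(\xi)=e(\xi')$, then $e(\xi^{[k]})=e(\xi'^{[k]})$.
\end{lemma}

\begin{proof}
For a finite cell pair $(A,A')$, the external power \cite[Chapter VII, \S2]{SE} assigns to $u\in H^m(A,A')$ a class
\[
\mathsf Pu\in H^{km}\big(E\fS_k\times_{\fS_k}(A,A')^k\big).
\]
It is natural in the pair, and it restricts to $u\times\dots\times u$ on $(A,A')^k$. Let $u$ be the Thom class of $\xi$. Then $\mathsf Pu$ restricts to the generator on every fiber of the bundle $E\fS_k\times_{\fS_k}\xi^k$, so it is the Thom class of that bundle. Restricting to the zero section shows that the Euler class of that bundle is $\mathsf P(e(\xi))$, which depends only on $e(\xi)$. Now restrict to $E\fS_k\times_{\fS_k}\widetilde M$, whose projection to $\widetilde M/\fS_k$ is a homotopy equivalence.
\end{proof}

\section{Flats parallel to a subspace}\label{sec:Parallel}

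\noindent
We first show that, above dimension $n$, any two consecutive singular values must meet.

\begin{lemma}[Crossing]\label{lem:Cross}
Let $K\subset\R^{n\times p}$ be a subspace with $\dim K>n$, and let $1\le j\le p$. Then $\sigma_j(D)=\sigma_{j+1}(D)$ for some $D\in K\setminus\{0\}$.
\end{lemma}

\begin{proof}
We may assume $\dim K=n+1$. Let $\xi$ be a subbundle of a trivial bundle of rank at most $n$ over $\bP(K)$. Then $w(\xi)w(\xi^\perp)=1$, and the degrees of the two factors add up to at most $n$. By (T2), the identity holds in the polynomial ring $\mathbb F_2[\tau]$. Hence $w(\xi)=1$.

Suppose that $\sigma_j>\sigma_{j+1}$ on $K\setminus\{0\}$. Then the first $j$ right singular vectors span a rank $j$ subbundle $\xi$ of the trivial bundle $\R^p$, so $w(\xi)=1$. Since $\sigma_j>0$, the map $D\otimes v\mapsto Dv$ embeds $\gamma\otimes\xi$ in the trivial bundle $\R^n$, so also $w(\gamma\otimes\xi)=1$. But (T1) gives $w_j(\gamma\otimes\xi)=\tau^j\ne0$, a contradiction.
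\end{proof}

\noindent
This leads to our first main result. Condition (ii) below is the {\em null space property}, whose equivalence with (iii) is known \cite{OH,RXH}. What is new is (i)$\Rightarrow$(ii) and the final assertion.

\begin{theorem}[Flats parallel to a subspace]\label{th:Parallel}
Let $K\subset\R^{n\times p}$ be a subspace with $\dim K>n$, and let $1\le r\le p$. The following are equivalent:
\begin{itemize}
\item[(i)] $K\cap W(X)=\{0\}$ for every $X$ with $\rank X\le r$.
\item[(ii)] $\sum_{i\le r}\sigma_i(D)<\sum_{i>r}\sigma_i(D)$ for every $D\in K\setminus\{0\}$.
\item[(iii)] Every $X$ with $\rank X\le r$ is the unique minimizer of $\|\cdot\|_*$ over $X+K$.
\end{itemize}
They fail for $r=\lfloor p/2\rfloor$. In particular, some flat is parallel to $K$.
\end{theorem}

\begin{proof}
For $J\subset\{1,\dots,p\}$, put
\[
\phi_J(D):=\sum_{i\in J}\sigma_i(D)-\sum_{i\notin J}\sigma_i(D).
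\]
We claim that, for every $q\le p$,
\begin{equation}\label{eq:Claim}
\begin{gathered}
\text{if no $\phi_J$ with $|J|\le q$ has a zero on $K\setminus\{0\}$,}\\
\text{then all these functions are negative on $K\setminus\{0\}$.}
\end{gathered}
\end{equation}
Since $K\setminus\{0\}$ is connected, each of them has constant sign. Let $0<|J|\le q$ and $j:=\max J$. Form $J'$ from $J$ by replacing $j$ with $j+1$ if $j<p$, and by deleting $j$ if $j=p$. The functions $\phi_J$ and $\phi_{J'}$ agree at the matrix supplied by Lemma~\ref{lem:Cross}, so they have the same sign. Finitely many such steps lead from $J$ to $\emptyset$, and $\phi_\emptyset<0$. This proves \eqref{eq:Claim}.
\smallskip

\noindent
(i)$\Rightarrow$(ii): Let $D=\sum_i\sigma_iu_iv_i^T$ be a singular value decomposition of $D\in K\setminus\{0\}$, and let $|J|\le r$. The matrix $X:=-\sum_{i\in J}\sigma_iu_iv_i^T$ has rank at most $r$, and
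\[
\|X+tD\|_*=\|X\|_*-t\phi_J(D)\quad\forall t\in[0,1].
\]
Hence (i) gives $\phi_J(D)\ne0$. By \eqref{eq:Claim}, $\phi_{\{1,\dots,r\}}$ is negative, which is (ii).
\smallskip

\noindent
(ii)$\Rightarrow$(iii): Let $\rank X\le r$ and $D\in K\setminus\{0\}$. Mirsky's inequality \cite{Mir} is the first step in
\[
\|X+D\|_*\ge\sum_i|\sigma_i(X)-\sigma_i(D)|\ge\|X\|_*-\phi_{\{1,\dots,r\}}(D)>\|X\|_*.
\]

\noindent
(iii)$\Rightarrow$(i): This is immediate from the definition of $W(X)$.
\smallskip

Finally, suppose (i) holds for $r=\lfloor p/2\rfloor$. As shown above, no $\phi_J$ with $|J|\le r$ has a zero on $K\setminus\{0\}$. Passing to the complement of $J$ only changes the sign of $\phi_J$, so this holds for every $J$. Then \eqref{eq:Claim} with $q=p$ makes $\phi_{\{1,\dots,p\}}=\|\cdot\|_*$ negative, which is absurd.
\end{proof}

\noindent
The bound on the dimension cannot be lowered, for any $n$, $p$ or $r$.

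\begin{example}\label{ex:Column}
Let $K:=\{ue_1^T\mid u\in\R^n\}$, so that $\dim K=n$. If a flat $[X,Y]$ were parallel to $K$, Lemma~\ref{lem:Polar} would give $Y-X=U(Q-P)$ with $Q-P$ symmetric, of rank one and of trace zero. No such matrix exists. Thus (i) holds for every $r$. On the other hand, (iii) fails for every $r$, since a nonzero $X\in K$ has rank one and $0\in X+K$.
\end{example}

\section{Flats contained in a subspace}\label{sec:Inside}

\subsection{Strictly convex subspaces}
Let $s(n,p)$ be the largest dimension of a strictly convex subspace of $\R^{n\times p}$. We bound it in two steps. The first is linear algebra: a matrix of low rank in a large subspace lies on a flat. Set
\[
g(\rho):=(n-\rho)(p-\rho)+\rho(\rho+1)/2.
\]

\begin{lemma}\label{lem:LowRank}
If a strictly convex subspace $L$ of codimension $m$ contains a matrix $X$ of rank $\rho\ge1$, then $m\ge g(\rho)-1$.
\end{lemma}

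\begin{proof}
By orthogonal invariance, assume $X=\left(\begin{smallmatrix}\Sigma&0\\0&0\end{smallmatrix}\right)$ with $\Sigma\in\bS^\rho$ positive definite. The matrices $Y=\left(\begin{smallmatrix}S&0\\0&R\end{smallmatrix}\right)$ with $S\in\bS^\rho$ and $R\in\R^{(n-\rho)\times(p-\rho)}$ form a space of dimension $g(\rho)$. If $g(\rho)\ge m+2$, then $L$ contains such a $Y$ that is independent of $X$. For small $t>0$,
\[
\|X+(X+tY)\|_*=2\tr\Sigma+t\tr S+t\|R\|_*=\|X\|_*+\|X+tY\|_*.
\]
By Lemma~\ref{lem:Polar}, $L$ then contains a flat.
\end{proof}

\noindent
One can find a matrix of rank at most $p/2$ by setting $\lceil p/2\rceil$ columns to zero, but for odd $p$ this wastes $n/2$ dimensions. The second step avoids that loss.

\begin{proposition}\label{prop:Half}
Let $L\subset\R^{n\times p}$ have codimension $m<np/2$. Then $L$ contains a flat or a nonzero matrix of rank at most $p/2$.
\end{proposition}

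\begin{proof}
Write $L=\ker\cA$ with $\cA:\R^{n\times p}\to\R^m$. Let $2a$ be the largest power of two not exceeding $p$, and put $c:=p-2a$. Then $a,c\le p/2$. Let $B$ be the quotient of $\cF(a,a,c)$ by the exchange of $F_1$ and $F_2$. By Lemma~\ref{lem:Count}, the bundle $\eta$ over $B$ has a section with exactly
\[
\frac12\binom{2a}{a}\binom{p}{2a}=\binom{2a-1}{a}\binom{p}{2a}
\]
zeros, all nondegenerate. Both factors on the right are odd by Lucas' theorem. Hence $e(\eta)$ is a nonzero class of top degree on $B$.

Let $\lambda$ be the line bundle over $B$ with fiber $\R(P_1-P_2)$. Over $\bP(\R^{n\times p})\times B$, consider three sections:
\begin{itemize}
\item the section $Z\mapsto\cA(Z(I+P_3))$ of $\Hom(\gamma,\R^m)$;
\item the section $Z\otimes T\mapsto\cA(ZT)$ of $\Hom(\gamma\otimes\lambda,\R^m)$;
\item the section $\off(Z^TZ)/\tr(Z^TZ)$ of $\eta$.
\end{itemize}
The Euler class of the sum of these bundles is
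\[
\tau^m(\tau+w_1(\lambda))^me(\eta)=\tau^{2m}e(\eta),
\]
because $w_1(\lambda)e(\eta)=0$ for reasons of degree. Since $2m\le np-1$, this class is nonzero by (T2) and the K\"unneth formula. So the three sections have a common zero, given by some $Z\ne0$ and $(F_1,F_2,F_3)$.

Put $Z_i:=ZP_i$. Since $\off(Z^TZ)=0$, these matrices are pairwise disjoint. Define
\[
X:=Z_1+Z_3,\qquad Y:=Z_2+Z_3.
\]
The first two sections show that $X+Y$ and $X-Y$ lie in $L$, so $X,Y\in L$. By disjointness,
\[
\|X+Y\|_*=\|Z_1\|_*+\|Z_2\|_*+2\|Z_3\|_*=\|X\|_*+\|Y\|_*.
\]
If $X$ and $Y$ are independent, then $L$ contains a flat. Otherwise, $\alpha Z_1+\beta Z_2+(\alpha+\beta)Z_3=0$ for some $(\alpha,\beta)\ne0$. At least two of the three coefficients are nonzero, so two of the $Z_i$ vanish. The remaining one equals $Z$, and it also equals $X$ or $Y$. Thus $Z\in L$ and $\rank Z\le\max\{a,c\}\le p/2$.
\end{proof}

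\begin{theorem}[Strictly convex subspaces]\label{th:SC}
For all $n\ge p\ge2$,
\[
\left\lceil\frac N2\right\rceil+1\le s(n,p)\le\min\left\{N+1,\ \frac{np}2+\frac{p^2}8+1\right\}.
\]
Moreover, almost every subspace of dimension $\lceil N/2\rceil+1$ is strictly convex.
\end{theorem}

\begin{proof}
{\em The lower bound.} By Lemma~\ref{lem:Polar}, a subspace with a flat contains a plane $UE$, where $U\in\cV_{n,p}$ and $E$ is a two-dimensional subspace of $\bS^p$. These planes form a semialgebraic set of dimension at most
\[
N+2(\dim\bS^p-2)=2np-N-4.
\]
For $m:=np-\lceil N/2\rceil-1$ we have $2m\ge2np-N-3$, so Lemma~\ref{lem:Generic} applies.
\smallskip

\noindent
{\em The first upper bound.} We use Flanders' maximal rank argument \cite{Fla}. Let $\dim L\ge N+2$, and let $X=UP$ be a polar decomposition of a matrix of maximal rank $\rho$ in $L$. The space $U\bS^p$ has codimension $N$, so some $US\in L$ with $S\in\bS^p$ is independent of $X$. In a suitable orthonormal basis, $P=\left(\begin{smallmatrix}\Sigma&0\\0&0\end{smallmatrix}\right)$ with $\Sigma\in\bS^\rho$ positive definite. Since $\rank(P+tS)\le\rho$, the Schur complement vanishes for small $t>0$, i.e.
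\[
S_{22}=tS_{12}^T(\Sigma+tS_{11})^{-1}S_{12}.
\]
Letting $t\to0$ gives $S_{22}=0$, and positive definiteness then gives $S_{12}=0$. Hence $P+tS\in\bS^p_+$ for small $t>0$, and $L$ contains a flat by Lemma~\ref{lem:Polar}.
\smallskip

\noindent
{\em The second upper bound.} Let $L$ be strictly convex with $\dim L>np/2$, and put $h:=\lfloor p/2\rfloor$. By Proposition~\ref{prop:Half}, $L$ contains a nonzero matrix of rank at most $h$. For $\rho<h$ we have $g(\rho)-g(\rho+1)=n+p-3\rho-2>0$. Lemma~\ref{lem:LowRank} therefore gives $\dim L\le np-g(h)+1$. Finally,
\[
g(h)=\begin{cases}np/2-p^2/8+p/4,&p\text{ even},\\ np/2-(p^2-1)/8+n/2,&p\text{ odd},\end{cases}
\]
so $g(h)\ge np/2-p^2/8$ in both cases.
\end{proof}

\subsection{Flats of maximal length}
A flat in the unit sphere has length at most $2$ in the nuclear norm. By the proof of Lemma~\ref{lem:Disjoint}, equality holds exactly when its endpoints are disjoint. The case $k=2$ of the next theorem is thus the threshold for flats of maximal length.

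\begin{theorem}[Isometric copies of $\ell_1^k$]\label{th:L1}
Let $p$ be a power of two dividing $n$, and let $k\ge2$ divide $p$. The following hold:
\begin{itemize}
\item[(a)] Every subspace of $\R^{n\times p}$ of codimension less than $np/k$ contains an isometric copy of $\ell_1^k$.
\item[(b)] Almost every subspace of codimension $np/k$ contains none.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Put $a:=p/k$ and $m:=na-1$. After shrinking the subspace, we may write it as $\ker\cA$ with $\cA:\R^{n\times p}\to\R^m$. We express the existence of $k$ disjoint matrices in $\ker\cA$ as the vanishing of a section, and compute the Euler class by comparison with a model problem.
\smallskip

\noindent
{\em Step 1: The equations.} Over the Grassmannian of $a$-planes $F\subset\R^p$, let $V$ be the bundle whose fiber $V_F$ consists of the $n\times p$ matrices with all rows in $F$. It has rank $m+1$. Let $\cP:=\bP(V)$ be the manifold of pairs $(F,\ell)$, where $\ell$ is a line in $V_F$, and let $\gamma$ be its tautological line bundle. Restricting $\cA$ to $\ell$ gives a section of $\xi:=\Hom(\gamma,\R^m)$.

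Let $\widetilde M\subset\cP^k$ consist of the tuples $(F_i,\ell_i)_{i=1}^k$ with pairwise orthogonal $F_i$. It is a fiber bundle over $\cF:=\cF(a,\dots,a)$ with fiber $\prod_i\bP(V_{F_i})$. The group $\fS_k$ acts freely on it, and $M:=\widetilde M/\fS_k$ is a closed manifold of dimension $km+\dim\cF$. The section of $\xi$ induces a section $f$ of $\xi^{[k]}$.

Let $\zeta$ be the bundle over $M$ whose fiber consists of the symmetric bilinear forms on $\bigoplus_i(\ell_i\otimes F_i)$ that vanish on each summand. Its rank is $\dim\cF$. Define a section $\omega$ of $\zeta$ by
\[
\omega(Z_i\otimes v_i,\,Z_j\otimes v_j):=\langle Z_iv_i,Z_jv_j\rangle\qquad(i\ne j,\ Z_i\in\ell_i,\ v_i\in F_i).
\]
At a common zero of $f$ and $\omega$, generators $Z_i$ of the lines $\ell_i$ lie in $\ker\cA$ and satisfy $Z_i^TZ_j=0$ for $i\ne j$. They also satisfy $Z_iZ_j^T=0$, as $F_i\perp F_j$. By Lemma~\ref{lem:Disjoint} and (T3), it suffices to prove
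\begin{equation}\label{eq:Euler}
e(\xi^{[k]})\,e(\zeta)\ne0.
\end{equation}

\noindent
{\em Step 2: The model.} The bundle $V$ is the sum of $n$ copies of the tautological bundle of the Grassmannian. On the manifold of complete flags, the latter splits into $a$ line bundles, each pulled back from $\bP(\R^p)$. Their classes $x_1,\dots,x_a$ therefore satisfy $x_i^p=0$. Since $p$ is a power of two dividing $n$,
\[
\prod_i(1+x_i)^n=\prod_i(1+x_i^p)^{n/p}=1.
\]
By (T4), it follows that $w(V)=1$.

Fix $Z_0\in\R^{n\times p}$ with $p$ distinct positive singular values, and let $P_F$ be the orthogonal projection onto $F$. Then $F\mapsto Z_0P_F$ is a nowhere vanishing section of $V$. Its orthogonal complement $V'\subset V$ has rank $m$, and $w(V')=1$. For the bundle $\xi':=\Hom(\gamma,V')$ over $\cP$, (T1) gives
\[
e(\xi')=w_1(\gamma)^m=e(\xi).
\]
By Lemma~\ref{lem:Power}, we may replace $\xi$ with $\xi'$ in \eqref{eq:Euler}.
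\smallskip

\noindent
{\em Step 3: The count.} Orthogonal projection of $\ell$ to $V'_F$ is a section of $\xi'$. On each fiber $\bP(V_F)$ its only zero is $\ell=\R Z_0P_F$. This zero is nondegenerate, since in the chart $\R(Z_0P_F+Z')$, $Z'\in V'_F$, the section reads $Z'\mapsto Z'$. The induced section $f'$ of $\xi'^{[k]}$ is thus transverse to the zero section, and its zero set is a copy of $\cF/\fS_k$.

On this zero set, the generators $Z_0P_{F_i}$ identify $\bigoplus_i(\ell_i\otimes F_i)$ with $\R^p$, independently of the order of the summands. Under this identification $\zeta$ becomes $\eta$, and $\omega$ becomes $\off(Z_0^TZ_0)$. By Lemma~\ref{lem:Count}, the section $(f',\omega)$ of $\xi'^{[k]}\oplus\zeta$ has exactly
\[
\frac{p!}{k!\,(a!)^k}
\]
zeros, all nondegenerate. If $q$ is a power of two, the exponent of $2$ in $q!$ is $q-1$. The exponent of $2$ in our count is therefore $(p-1)-(k-1)-k(a-1)=0$. The count is odd, and (T3) gives \eqref{eq:Euler}.
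\smallskip

\noindent
(b) Pairwise disjoint matrices $Z_1,\dots,Z_k$ of norm one can be written as $Z_i=\sum_{j\in J_i}\mu_ju_jv_j^T$. Here $[u_1\cdots u_p]\in\cV_{n,p}$ and $[v_1\cdots v_p]\in\cV_{p,p}$, the sets $J_i$ partition $\{1,\dots,p\}$, and the weights $\mu_j\ge0$ sum to one on each $J_i$. The spans of such tuples thus form a semialgebraic set of dimension at most
\[
N+p(p-1)/2+(p-k)=np-k<k\cdot np/k.
\]
Now apply Lemmas~\ref{lem:Generic} and~\ref{lem:Disjoint}.
\end{proof}

\noindent
For $k=p=n$, part (a) has a concrete reading. If $n$ is a power of two, then for any $H_1,\dots,H_{n-1}\in\R^{n\times n}$ there are orthogonal matrices $U,V$ such that every $U^TH_jV$ has zero diagonal. The next example shows that part (a) can fail when $p$ does not divide $n$.

\begin{example}\label{ex:Hankel}
Let $p=2$ and $n=2q+1$. Put $v(\theta):=(\cos\theta,\sin\theta)^T$ and
\[
u(\theta):=(1,\varepsilon\cos2\theta,\varepsilon\sin2\theta,\dots,\varepsilon\cos2q\theta,\varepsilon\sin2q\theta)^T,
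\]
where $\varepsilon>0$ is so small that the curve $u/\|u\|$ has speed less than one. Let $L:=\lin\{u(\theta)v(\theta)^T\mid\theta\in\R\}$. The entries of $u$ are a basis of the forms of degree $n-1$ in $(\cos\theta,\sin\theta)$. So, up to an invertible left factor, $L$ is the space of $n\times2$ Hankel matrices. Hence $\dim L=n+1$, and the rank one matrices in $L$ are the nonzero multiples of the $u(\theta)v(\theta)^T$.

Suppose $L$ contains a flat. By Lemma~\ref{lem:Polar}, it contains a plane $UE$ such that $E\cap\bS^2_+$ is a two-dimensional cone. The two extreme rays of this cone have rank one. They are spanned by $v(\theta)v(\theta)^T$ and $v(\theta')v(\theta')^T$, say, with $0<|\theta-\theta'|\le\pi/2$. Then $Uv(\theta)\in\R u(\theta)$ and $Uv(\theta')\in\R u(\theta')$. As $U$ is an isometry, these two lines make the angle $|\theta-\theta'|$. This contradicts the choice of $\varepsilon$.

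Thus $L$ is strictly convex, although its codimension is $n-1<np/2$. Together with Theorems~\ref{th:SC} and~\ref{th:L1}, this shows that $s(n,2)=2\lceil n/2\rceil$ for all $n\ge2$.
\end{example}

\section{Limits to uniqueness in nuclear norm minimization}\label{sec:Opt}

\noindent
A flat in the feasible set of \eqref{eq:NNM} need not consist of solutions, but one more measurement can always make it do so.

\begin{proposition}\label{prop:Opt}
For an affine set $\cX\subset\R^{n\times p}$ the following are equivalent:
\begin{itemize}
\item[(i)] $\cX$ contains no flat.
\item[(ii)] For every convex set $C$, the nuclear norm has at most one minimizer over $\cX\cap C$.
\item[(iii)] Statement (ii) holds for every affine hyperplane $C$.
\end{itemize}
\end{proposition}

\begin{proof}
Two distinct minimizers over a convex set span a flat, so (i)$\Rightarrow$(ii)$\Rightarrow$(iii). Now let $[X,Y]\subset\cX$ be a flat. Take $U$ from Lemma~\ref{lem:Polar} and put $C:=\{Z\mid\tr(U^TZ)=\|X\|_*\}$. Then $X,Y\in C$, and every $Z\in C$ satisfies $\|Z\|_*\ge\tr(U^TZ)=\|X\|_*$. So (iii) fails.
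\end{proof}

\noindent
Applying this to the fibers of $\cA$, and using Theorem~\ref{th:Parallel} and Example~\ref{ex:Column}, gives the following.

\begin{corollary}
If $\rank\cA<n(p-1)$, then for some $b$ and one additional linear equation, problem \eqref{eq:NNM} has more than one solution. There is an operator of rank $n(p-1)$ for which \eqref{eq:NNM} has at most one solution for every $b$ and under every additional convex constraint.
\end{corollary}

\noindent
Applying it instead to a subspace $L$, which may encode a linear structure on the unknown, addresses the problem
\begin{equation}\label{eq:Struct}
\min_{X\in L}\|X\|_*\st\cA(X)=b.
\end{equation}
Theorem~\ref{th:SC} then reads as follows.

\begin{corollary}
For almost every subspace $L$ of dimension $\lceil N/2\rceil+1$, every feasible problem \eqref{eq:Struct} has a unique solution. If $\dim L>\min\{N+1,\ np/2+p^2/8+1\}$, then some problem \eqref{eq:Struct} with a single measurement has more than one solution.
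\end{corollary}

\section{Final remarks}\label{sec:Final}

\noindent
We have measured how far the point-based condition \eqref{eq:HP} can be made uniform. It can hold everywhere for kernels of dimension up to $n$ and no further. When $n/p\to\infty$, it can hold throughout the kernel up to dimension $(1/2+o(1))np$ and no further.

Two questions remain open. First, for square matrices Theorem~\ref{th:SC} places $s(n,n)/n^2$ between $1/4-o(1)$ and $1/2$, and we do not know the right constant. The generic lower bound is not always exact. On the sums $tI+A$ with $A\in\R^{3\times3}$ skew-symmetric, the nuclear norm is $|t|+2(t^2+\tr(A^TA)/2)^{1/2}$, which is a strictly convex norm. Hence $s(3,3)=4=N+1$. Second, we do not know whether the threshold in Theorem~\ref{th:L1} remains asymptotically correct, for fixed $k$, for square matrices of arbitrary order.

\end{document}
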